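# Optimal Design of Omega-Type Regulatory Termination for a Dividend-Maximizing Firm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm's surplus is a spectrally negative Lévy process with positive mean $\mu$ whose Lévy measure has a finite first moment. Below a solvency threshold, dividends are forbidden and the firm is terminated at rate at least $q>0$. A regulator commits to a bounded, surplus-dependent termination rate, called a clock. Shareholders reply with an optimal dividend and liquidation policy, and ties are resolved in the regulator's favor. The regulator maximizes the expected lifetime, discounted at any rate between zero and the shareholders' rate $r$.

If liquidation pays no more than the surplus above the threshold, we find an explicit clock that is optimal for every sufficiently large initial surplus. For completely monotone jumps, we find a one-parameter family that weakly dominates, for both parties and at every initial surplus, every clock under which the liquidation option is worthless. For general liquidation payoffs and finite variance $m_2$, the largest expected lifetime is asymptotic to $2\mu^2P(x)/(m_2r^2)$ as $r\downarrow0$, where $P(x)$ is the survival probability without dividends under the minimal clock. For power tails of index greater than two, the usual step clock falls short of this by an unbounded factor.

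## 1. Introduction

A regulator who threatens to close a thinly capitalized firm wants its owners to retain capital. The threat is costly, because it must sometimes be carried out. This paper asks which threat keeps the firm alive longest once the owners have adapted to it.

The owners' side of this question goes back to de Finetti (1957), and was analyzed for spectrally negative Lévy processes by Avram et al. (2007) and Loeffen (2008). Albrecher et al. (2011) replaced ruin by termination at a surplus-dependent rate, whose fluctuation theory is due to Li and Palmowski (2018). Barrier optimality in such models was proved by Renaud (2019) and Mata and Renaud (2024). Bodnariu et al. (2026) showed that termination inside the region where dividends are allowed can split the payout region. Our starting point is Xu et al. (2026), who combine a solvency floor, termination at a constant rate below it, and voluntary liquidation. They verify candidate policies and compute how these move with the two regulatory parameters.

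Less is known about the regulator's side. The closest work is Avanzi et al. (2026), who judge a regime by shareholder value and by the expected lifetime under the shareholders' optimal policy. They compare several designs numerically in a diffusion model. Bhattacharya et al. (2002) study closure rules under Poisson audits as a remedy for risk shifting. Thonhauser and Albrecher (2007) reward lifetime in the objective of a single decision maker, so that no incentive constraint arises. We know of no earlier result that optimizes the entire rate function of an Omega model against the shareholders' reply.

We keep the floor and the step clock of Xu et al. as a statutory minimum, and let the regulator choose any bounded, right-continuous rate above it. The clock need not be monotone, and the reply need not be a barrier policy or even Markovian. Our contributions are as follows.

First, we solve the problem for a well-capitalized firm when liquidation pays at most the surplus above the floor (Theorem 5.4). No shape condition on the jumps is needed. The optimal rate equals the excess return on the firm's equity, so that shareholders are exactly indifferent to retaining capital. For Brownian surplus and floor $y$, it is
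$$\Big(\frac{\mu}{x-y+1/\Phi(r+q)}-r\Big)^+,\qquad x\ge y,$$
where $\Phi$ is the inverse Laplace exponent.

Second, for completely monotone jumps we treat every initial surplus and both parties at once. Each clock under which the liquidation option is worthless is weakly Pareto dominated by a member of an explicit one-parameter family (Theorem 5.5). The liquidation payoff enters only as a lower bound on the parameter.

Third, we bound the lifetime over all clocks, including those that induce liquidation (Theorem 6.1). Under finite variance we solve the regulator's problem to leading order as $r\downarrow0$, for every initial surplus and every payoff satisfying (A.1) below (Theorem 6.2). The optimum has order $r^{-2}$ and costs shareholders a vanishing fraction of their value. For claim tails of order $z^{-\alpha}$ with $\alpha>2$, the step clock achieves only $O(r^{-2\alpha/(\alpha+1)})$ (Proposition 6.3).

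The main tool is a comparison of lifetimes under two clocks that are not ordered (Theorem 4.2). It uses a Doob transform, in the form of a level-dependent Wiener–Hopf factorization. Two other ingredients have precedents. Our ceiling on equity value extends the Brownian identity $V(b)=\mu/r$ at an optimal barrier; see Albrecher et al. (2011) and Bodnariu et al. (2026). Making an incentive constraint bind is standard in dynamic contracting (DeMarzo and Sannikov, 2006), where the contract may depend on the whole history.

Section 2 formulates the problem. Sections 3 and 4 develop the verification and comparison arguments. Section 5 constructs the optimal clocks, and Section 6 treats general payoffs. Section 7 gives numerical illustrations, and Section 8 concludes. Technical proofs are in the appendices.

## 2. The Model and Problem Formulation

Let $X$ be a spectrally negative Lévy process, with its augmented natural filtration and Laplace exponent
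$$\psi(s)=cs+\tfrac12\sigma^2s^2-\int_0^\infty(1-e^{-sz})\,\nu(dz).$$
Throughout, $X$ is not deterministic, and
$$\int_0^\infty z\,\nu(dz)<\infty,\qquad \mu:=c-\int_0^\infty z\,\nu(dz)>0 .$$
Write $\bar\nu(z)=\nu(z,\infty)$, $\Phi=\psi^{-1}$ and $\tau_a^+=\inf\{t:X_t\ge a\}$. Let $W^{(r)}$ be the $r$-scale function. The generator is
$$\mathcal LF=\tfrac12\sigma^2F''+cF'+\mathcal NF,\qquad \mathcal NF(x)=\int_0^\infty\big(F(x-z)-F(x)\big)\nu(dz).$$

Fix a discount rate $r>0$, a threshold $y$ and a rate $q>0$. Put $\theta=\Phi(r+q)$.

**Definition 2.1.** The *statutory clock* is $\kappa_0=q\mathbf 1_{(-\infty,y)}$. A *clock* is a bounded, right-continuous function $\kappa\ge\kappa_0$ on $\mathbb R$.

A policy is a pair $(D,\tau)$. The dividend process $D$ is adapted, càdlàg and nondecreasing, with $D_{0-}=0$. The surplus $U=X-D$ must satisfy $\int\mathbf 1_{\{U_t<y\}}dD_t=0$. The liquidation time $\tau$ is a stopping time. We write $D^b$ for reflection at a barrier $b\ge y$.

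Regulatory termination occurs at the first time $\zeta$ at which $\int_0^t\kappa(U_s)ds$ exceeds an independent unit exponential variable, and it pays nothing. With $\omega=r+\kappa$ and $A_t=\int_0^t\omega(U_s)ds$, shareholder value is
$$V_\kappa(x)=\sup_{(D,\tau)}\mathbb E_x\Big[\int_{[0,\tau]}e^{-A_t}dD_t+e^{-A_\tau}g(U_\tau)\mathbf 1_{\{\tau<\infty\}}\Big].$$
Xu et al. require $D$ to be predictable and exclude a dividend at $\tau$. The policies $(D^b,\infty)$ that attain our bounds are admissible under either convention.

We always impose the following condition. It covers the nonconstant payoffs of Xu et al., as well as $g\equiv0$.

> **(A.1)** The function $g$ is continuous, nondecreasing, and nonpositive near $-\infty$. For some $\bar x$, the function $g(x)-x$ is nonincreasing on $[\bar x,\infty)$.

The next condition is used only where stated.

> **(A.2)** The measure $\nu$ has a completely monotone density $\pi$, possibly zero.

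The firm's lifetime is $T=\tau\wedge\zeta$. The regulator has a discount rate $\rho\in[0,r]$. With $\delta=r-\rho$, the regulator's criterion is
$$M_\kappa(x;D,\tau)=\mathbb E_x\int_0^Te^{-\rho t}dt=\mathbb E_x\int_0^\tau e^{\delta t-A_t}dt .$$
For $\rho=0$ this is $\mathbb E_xT$. The design problem is
$$\mathcal M(x)=\sup\big\{M_\kappa(x;D,\tau):\ \kappa\text{ is a clock and }(D,\tau)\text{ attains }V_\kappa(x)\big\}.$$

Let $V^\circ_\kappa$ be the value for $g\equiv0$. We call $\kappa$ *liquidation-free* if $V_\kappa=V_\kappa^\circ$, and write $\mathcal M^\circ(x)$ for the supremum restricted to such clocks.

**Remark 2.2.** By Lemmas 3.1 and 3.2 below, $\kappa$ is liquidation-free exactly when $V^\circ_\kappa\ge g$. Since $V_\kappa^\circ(x)\ge(x-y)^+$, every clock is liquidation-free if $g(x)\le(x-y)^+$.

## 3. Properties of the Value Function and Verification

Let $\mathscr F$ be the class of nonnegative, nondecreasing functions on $\mathbb R$ that are Lipschitz on every half-line $(-\infty,a]$. For $F\in\mathscr F$, the function $\mathcal NF$ is continuous, and we read $\mathcal LF$ as a distribution. Put
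$$\mathcal JF=c+\mathcal NF-rF .$$
On an open interval where $F$ has slope one, $\mathcal JF=(\mathcal L-r)F$.

We write $F_\varepsilon(x)=\int_0^1F(x+\varepsilon z)\chi_0(z)dz$, where $\chi_0$ is a smooth probability density with compact support in $(0,1)$. This operation commutes with $\mathcal L$. It converges pointwise on locally bounded, right-continuous functions.

**Lemma 3.1.** *Let $\kappa$ be a clock, $V=V_\kappa$ and $\gamma=g(y)^+$.*

*(i) $V\in\mathscr F$, $V>0$, $V\ge g$, and $V'\ge1$ a.e. on $(y,\infty)$.*

*(ii) $V'\ge\theta(V-\gamma)$ a.e. on $(-\infty,y)$, and $V(-\infty)\le\gamma$.*

*(iii) $(\mathcal L-\omega)V\le0$.*

*(iv) For stopping times $S$, which may depend on $D$,*
$$V(x)=\sup_{(D,\tau)}\mathbb E_x\Big[\int_{[0,\tau\wedge S]}e^{-A_t}dD_t+e^{-A_\tau}g(U_\tau)\mathbf 1_{\{\tau<S\}}+e^{-A_S}V(U_S)\mathbf 1_{\{S\le\tau,\,S<\infty\}}\Big].$$

**Lemma 3.2.** *Let $F\in\mathscr F$ satisfy $(\mathcal L-\omega)F\le-h$, where $h\ge0$ is right-continuous and bounded on every half-line $(-\infty,a]$. Suppose that $F'\ge1$ a.e. on $(y,\beta)$. Let $S$ be a bounded stopping time. If $\beta<\infty$, assume that $x$ and $(U_t)_{t\le S}$ are bounded above by a constant less than $\beta$. Then*
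$$F(x)\ge\mathbb E_x\Big[\int_{[0,S]}e^{-A_t}dD_t+\int_0^Se^{-A_t}h(U_t)dt+e^{-A_S}F(U_S)\Big].$$

*Proofs.* See Appendix A. ∎

A policy *stays below* $b$ if, almost surely, $U_t\le b$ for all $t<\tau$. This is the only property of optimal policies that we need.

**Lemma 3.3.** *Let $V=V_\kappa$, $b\in\mathbb R$ and $F\in\mathscr F$. Suppose that*

*(a) $V\le F$ on $(-\infty,b]$, and $F(x)=V(b)+x-b$ for $x\ge b$;*

*(b) $\mathcal JF<0$ on $(b,\infty)$, and $V'\ge1$ a.e. there;*

*(c) $\kappa$ is liquidation-free, or $F\ge g$ on $(b,\infty)$.*

*Then $V=F$ on $[b,\infty)$, and every optimal policy stays below $b$.*

*Proof.* Let $G=V$ on $(-\infty,b]$ and $G=F$ on $[b,\infty)$. Then $G\le V$, and $\mathcal JG\le\mathcal JF<0$ on $(b,\infty)$. Put $h=-\mathbf 1_{[b,\infty)}\mathcal JG$. Since jumps are downward, Lemma 3.1(iii) gives $(\mathcal L-\omega)G\le-h$ away from $b$.

If $\sigma=0$, then $\mathcal LG$ has no singular part. If $\sigma>0$, then $V''$ is locally bounded above, so $V'(b-)\ge V'(b+)\ge1$, and the atom of $G''$ at $b$ is nonpositive. The inequality therefore holds on $\mathbb R$.

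In either case of (c), Lemma 3.2 gives $V\le G$. Hence $G=V\ge g$. Apply the lemma again with $S=\tau\wedge t$ and let $t\to\infty$. An optimal policy must satisfy $\mathbb E_x\int_0^\tau e^{-A_t}h(U_t)dt=0$. Right continuity of $U$ completes the proof. ∎

## 4. A Comparison Theorem for Lifetimes

For a positive function $Z$, define
$$\mathcal A_Zu(x)=\frac{\sigma^2}2\Big(u'(x)+\frac{Z'(x)}{Z(x)}u(x)\Big)+cu(x)-\int_0^\infty\!\!\int_{x-z}^x\frac{Z(x-z)}{Z(t)}\,u(t)\,dt\,\nu(dz).$$
The product rule and the identity $\varphi(x-z)-\varphi(x)=-\int_{x-z}^x\varphi'$ give
$$\mathcal L(Z\varphi)=\varphi\,\mathcal LZ-\mathcal A_Zu,\qquad u=-Z\varphi'. \tag{4.1}$$
The operator $\mathcal A_Z$ does not involve the clock, and it is monotone in the steepness of $Z$:
$$u\ge0\ \text{ and }\ Z/w\text{ nondecreasing}\quad\Longrightarrow\quad\mathcal A_Zu\ge\mathcal A_wu. \tag{4.2}$$

**Definition 4.1.** A *benchmark* is a triple $(w,b,f)$, where $w>0$ and $f\ge0$ are functions on $(-\infty,b]$ with the following properties. The function $\log w$ is nondecreasing and Lipschitz, and $f$ is bounded and Lipschitz. The function $u=-w(f/w)'$ has a continuous version on $(-\infty,b]$, and
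$$0\le u\le f(b)/w(b),\qquad \mathcal A_wu=1+\delta f. \tag{4.3}$$
If $\sigma>0$, we also require that $w$ be $C^1$ and that $u$ be piecewise $C^1$ with bounded derivative. The equation may then fail at finitely many points.

A translate of a benchmark is again a benchmark.

**Theorem 4.2.** *Let $(w,b,f)$ be a benchmark and $\kappa$ a clock. Suppose that a positive $Z\in\mathscr F$ satisfies $(\mathcal L-\omega)Z\le0$, and $Z'\ge1$ a.e. on $(y,\infty)$. Suppose also that $Z/w$ is nondecreasing on $(-\infty,b]$ and $Z(b)\le w(b)$. Then, for every policy that stays below $b$ and every stopping time $S$,*
$$\mathbb E_x\Big[\int_S^\tau e^{\delta t-A_t}dt;\ S<\tau\Big]\le\mathbb E_x\big[e^{\delta S-A_S}f(U_S);\ S<\tau\big]. \tag{4.4}$$
*In particular, $M_\kappa(x;D,\tau)\le f(x\wedge b)$ if $f$ is nondecreasing.*

*Proof.* On $(-\infty,b]$ define
$$\varphi^\varepsilon(x)=\frac{f(b)}{w(b)}+\int_x^b\frac{u(t)}{Z_\varepsilon(t)}dt,\qquad F^\varepsilon=Z_\varepsilon\varphi^\varepsilon .$$
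Replacing $Z_\varepsilon$ by $w$ in these formulas gives $f$. The hypotheses on $Z/w$ therefore yield $\lim_{\varepsilon\downarrow0}F^\varepsilon\le f$. For $x\le t\le b$ and $\varepsilon\le1$,
$$\frac{Z_\varepsilon(x)}{Z_\varepsilon(t)}\le\min\Big\{1,\frac{Z(x+\varepsilon)}{Z(t)}\Big\}\le K\frac{w(x)}{w(t)},$$
where $\log K$ is the Lipschitz constant of $\log w$. Hence the functions $F^\varepsilon$ are uniformly bounded.

On $[y,b]$ we have $Z_\varepsilon'\ge1$, so (4.3) gives
$$(F^\varepsilon)'=Z'_\varepsilon\varphi^\varepsilon-u\ge f(b)/w(b)-u\ge0. \tag{4.5}$$
Since $\mathcal LZ_\varepsilon\le(\omega Z)_\varepsilon$, identity (4.1) gives $(\mathcal L-\omega+\delta)F^\varepsilon\le-1+R^\varepsilon$, where
$$R^\varepsilon=\Big(\varphi^\varepsilon\big[(\omega Z)_\varepsilon-\omega Z_\varepsilon\big]+1+\delta F^\varepsilon-\mathcal A_{Z_\varepsilon}u\Big)^+ .$$
The first term is bounded in absolute value by $F^\varepsilon\sup\omega$. It tends to zero pointwise, because $\omega$ is right-continuous. Since $Z_\varepsilon$ is nondecreasing, $\mathcal A_{Z_\varepsilon}u$ is uniformly bounded below.

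By dominated convergence, the integral in $\mathcal A_{Z_\varepsilon}u$ tends to the integral for $Z$, which is at most the integral for $w$. If $\sigma>0$, we also have $\liminf Z_\varepsilon'/Z_\varepsilon\ge w'/w$ on $(-\infty,b)$. Thus
$$\liminf_{\varepsilon\downarrow0}\mathcal A_{Z_\varepsilon}u\ge\mathcal A_wu=1+\delta f ,$$
and $R^\varepsilon\to0$ boundedly. If $\sigma=0$, this holds at every point of $(-\infty,b]$. If $\sigma>0$, it holds outside a finite set, in which $U$ spends zero time by the occupation density formula.

Apply Itô's formula to $e^{\delta t-A_t}F^\varepsilon(U_t)$ between $S$ and $\tau\wedge n$. The surplus has no upward jumps, so it remains in $(-\infty,b]$ on this closed interval. The dividend terms are nonpositive by (4.5). After localization, we obtain
$$\mathbb E_x\Big[\int_S^{\tau\wedge n}e^{\delta t-A_t}\big(1-R^\varepsilon(U_t)\big)dt;\ S<\tau\wedge n\Big]\le\mathbb E_x\big[e^{\delta S-A_S}F^\varepsilon(U_S);\ S<\tau\big].$$
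Let $\varepsilon\downarrow0$ and then $n\to\infty$. For the last assertion, take $S=0$. ∎

## 5. Construction of the Clocks and Global Optimality

### 5.1 Indifference clocks

We first choose the value that shareholders are to receive, and then recover the clock from it. Let
$$w_*(x)=\begin{cases}e^{\theta(x-y)}/\theta,&x<y,\\ x-y+1/\theta,&x\ge y.\end{cases}$$
This function solves $w_*'=\min\{1,\theta w_*\}$. With $\Phi(r)$ in place of $\theta$, it appears in the case $q=0$ of Xu et al. For $x\ge y$,
$$\mathcal Jw_*(x)=\mu+\int_{x-y}^\infty\big(1-e^{\theta(x-y-z)}\big)\bar\nu(z)\,dz-rw_*(x). \tag{5.1}$$
This expression decreases strictly to $-\infty$, starting from $\mathcal Jw_*(y)=(q-\sigma^2\theta^2/2)/\theta$.

Under (A.2), we embed $w_*$ in a family. The scale function of the statutory clock is
$$H(x)=q\int_0^\infty e^{-\theta z}W^{(r)}(x-y+z)\,dz .$$
It equals $e^{\theta(x-y)}$ below $y$, solves $(\mathcal L-r-\kappa_0)H=0$, and is $C^1$ if $\sigma>0$. Under $\kappa_0$ and without dividends, $\mathbb E_x\exp(-A_{\tau_a^+})=H(x)/H(a)$ for $x\le a$ (Li and Palmowski, 2018). Because $\kappa_0$ is nonincreasing, this identity shows that $H$ is log-concave.

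By Loeffen (2008, Theorem 3), $W^{(r)\prime}$ is strictly convex under (A.2). Hence $H'$ is strictly convex on $(y,\infty)$, and it tends to infinity. Write $H'(y)=H'(y+)\le\theta$, and let $b_0$ minimize $H'$ on $[y,\infty)$. For $C$ between $C_*=1/\theta$ and $C_0=1/H'(b_0)$, define
$$a_C=\min\{x\ge y:CH'(x)\le1\},\qquad w_C(x)=CH(x\wedge a_C)+(x-a_C)^+ .$$
Then $w_{C_*}=w_*$. For $x\ge y$,
$$w_C(x)=\max_{y\le t\le x\wedge b_0}\{CH(t)+x-t\}.$$
So $w_C$ and $k(C):=\lim_{x\to\infty}(w_C(x)-x)$ increase continuously with $C$. Under $\kappa_0$, with $g\equiv0$ and a log-convex tail $\bar\nu$, the barrier $b_0$ is optimal (Renaud, 2019; Mata and Renaud, 2024, Theorem 3.1). Thus $V^\circ_{\kappa_0}=w_{C_0}$.

By a *profile* we mean either $w_*$, with $a=y$, or, under (A.2), one of the $w_C$, with $a=a_C$. A profile is log-concave, has slope at least one above $y$, and has slope one above $a$. It satisfies $w'(a-)\ge1$, and it is $C^1$ if $\sigma>0$.

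**Lemma 5.1.** *For each profile $w$ there is $b_w\in[a,\infty)$ such that $\mathcal Jw\ge0$ on $[a,b_w)$ and $\mathcal Jw<0$ on $(b_w,\infty)$. If $\sigma=0$, then $\mathcal Jw(b_w)=0$.*

Define the *indifference clock* of $w$ and its lifetime by
$$\kappa_w=\kappa_0+\mathbf 1_{[a,b_w)}\frac{\mathcal Jw}{w},\qquad f_w(x)=M_{\kappa_w}(x;D^{b_w},\infty).$$
We use the subscripts $*$ and $C$ for $w_*$ and $w_C$.

**Proposition 5.2.** *Let $w$ be a profile.*

*(i) $V^\circ_{\kappa_w}=w$, and $(D^{b_w},\infty)$ attains this value. Hence $\kappa_w$ is liquidation-free exactly when $g\le w$.*

*(ii) The function $f_w$ is nondecreasing, and $(w,b_w,f_w)$ is a benchmark.*

*Proofs.* See Appendix B. ∎

### 5.2 The safest clock

**Lemma 5.3.** *Let $w$ be a profile and let $\kappa$ be liquidation-free. Suppose that $\xi=w^{-1}\circ V_\kappa$ satisfies $\xi'\ge1$ a.e. Then there is $s\in\mathbb R$ such that $V_\kappa\le w(\cdot+s)$, with equality near $+\infty$, and every optimal policy satisfies $M_\kappa(x;D,\tau)\le f_w(x+s)$.*

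*Proof.* Write $V=V_\kappa$. Choose $b$ with $\xi(b)=b_w$, and put $s=b_w-b$. Then $\xi(x)\le x+s$ for $x\le b$, and $V'\ge w'(\xi)=1$ a.e. above $b$. Thus Lemma 3.3 applies with $F=w(\cdot+s)$. By log-concavity, for almost every $x<b$,
$$\frac{V'}{V}(x)\ge\frac{w'}{w}(\xi(x))\ge\frac{w'}{w}(x+s).$$
Apply Theorem 4.2 to $Z=V$ and the translated benchmark. ∎

**Theorem 5.4 (Optimality of $\kappa_*$).** *For every $\rho\in[0,r]$ and every $x$,*
$$\mathcal M^\circ(x)\le f_*(b_*).$$
*If $g\le w_*$ and $x\ge b_*$, equality is attained by the clock $\kappa_*$ and the policy $(D^{b_*},\infty)$. If $g(z)\le(z-y)^+$ for all $z$, this pair attains $\mathcal M(x)$ for every $x\ge b_*$.*

*Proof.* Let $\kappa$ be liquidation-free. Lemma 3.1 with $g\equiv0$ gives $V_\kappa'\ge\min\{1,\theta V_\kappa\}$. Thus $w_*^{-1}\circ V_\kappa$ has slope at least one, and Lemma 5.3 gives the bound. The remaining assertions follow from Proposition 5.2(i) and Remark 2.2. ∎

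The clock $\kappa_*$ does not depend on $\rho$. By (5.1), it is nonincreasing and never exceeds $q$, although neither property was imposed.

### 5.3 Arbitrary initial surplus and shareholder value

**Theorem 5.5 (A dominating family).** *Assume (A.2), and let $\kappa$ be liquidation-free. There is $C\in[C_*,C_0]$ such that $\kappa_C$ is liquidation-free and*
$$V_\kappa(x)\le V_{\kappa_C}(x),\qquad M_\kappa(x;D,\tau)\le f_C(x)$$
*for every $x\in\mathbb R$, every $\rho\in[0,r]$ and every policy $(D,\tau)$ that attains $V_\kappa(x)$.*

*Proof.* Write $V=V_\kappa$. It suffices to prove $V\le w_C$ and the lifetime bound, since then $g\le w_C$.

As in Theorem 5.4, Lemma 5.3 applies to $w_*$. For large $x$ it gives $V(x)=x+k$, where $k=k(C_*)+s$. If $s\le0$, that lemma proves the theorem with $C=C_*$. Otherwise, $V\le V^\circ_{\kappa_0}=w_{C_0}$ shows that $k=k(C)$ for some $C\in(C_*,C_0]$. Put $w=w_C$ and $a=a_C$.

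*Step 1: $V/w$ is nondecreasing.* Below $y$, this is Lemma 3.1(ii) with $g\equiv0$. Above $a$, it follows from $V'\ge1=w'$ and $V(x)\le x+k=w(x)$.

Let $x_0\in(y,a)$ be a point of differentiability, and put $K=V(x_0)/H(x_0)$. We must show that $V'(x_0)\ge KH'(x_0)$. This is clear if $KH'(x_0)\le1$. Otherwise $KH'\ge1$ on $(y,\beta)$ for some $\beta>x_0$, because $H'$ decreases on $(y,b_0)$.

Apply Lemma 3.1(iv) with $g\equiv0$, and Lemma 3.2 with $F=KH$, at $S=n\wedge\inf\{t:U_t\ge x_0\}$. They give
$$V(x)\le KH(x)+e^{-rn}V(x_0),\qquad x<x_0 .$$
Hence $V\le KH$ to the left of $x_0$, with equality at $x_0$. The derivative inequality follows.

*Step 2: $V=w$ on $[b_C,\infty)$.* By Step 1, $V\le w$, with equality exactly to the right of some point $b'$, inclusive. Suppose that $b'>b_C$. For $b\in(b_C,b')$, let
$$F(x)=V(x\wedge b)+(x-b)^+,\qquad\eta=w(b)-V(b)>0 .$$
The difference $w-F$ is nonnegative everywhere, at least $\eta$ on $[a,\infty)$, and equal to $\eta$ on $[b,\infty)$. Therefore
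$$\mathcal JF(x)\le\mathcal Jw(x)+\eta\big(r+\bar\nu(b-a)\big),\qquad x>b .$$
As $b\uparrow b'$, we have $\eta\to0$, while $\sup_{x\ge b}\mathcal Jw(x)$ is negative and bounded away from zero. For $b$ close to $b'$, Lemma 3.3 then gives $V=w-\eta$ on $[b,\infty)$, a contradiction.

*Step 3.* Lemma 3.3 now applies with $F=w$ and $b=b_C$, so optimal policies stay below $b_C$. Theorem 4.2 with $Z=V$ completes the proof. ∎

Liquidation-free clocks exist exactly when $g\le w_{C_0}$. In that case put $C_g=\min\{C\in[C_*,C_0]:w_C\ge g\}$.

**Corollary 5.6.** *Assume (A.2) and $g\le w_{C_0}$. Then*
$$\mathcal M^\circ(x)=\sup_{C_g\le C\le C_0}f_C(x),\qquad x\in\mathbb R .$$
*The map $C\mapsto f_C(b_C)$ is nonincreasing, so $\kappa_{C_g}$ attains $\mathcal M^\circ(x)$ for every $x\ge b_{C_g}$.*

*Proof.* The formula follows from Theorem 5.5 and Proposition 5.2(i).

For $C<C'$, let $\xi=w_C^{-1}\circ w_{C'}$, so that $\xi(x)\ge x$. If $x<a_C$, the two profiles have the same logarithmic derivative at $x$, and log-concavity gives $w_{C'}'(x)\ge w_C'(\xi(x))$. If $x>a_C$, then $w'_{C'}(x)\ge1=w_C'(\xi(x))$. Thus $\xi'\ge1$ a.e. Apply Lemma 5.3 with $g\equiv0$, $w=w_C$ and $\kappa=\kappa_{C'}$. ∎

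**Remark 5.7 (Ties).** If $a<b_w$, the shareholders' indifference can be removed at an arbitrarily small cost. Take $a<b'<b<b_w$ with $\mathcal Jw>0$ on $[b',b]$. Let $\chi\ge0$ be smooth, equal to one below $b'$, and positive exactly below $b$. Put
$$\tilde w(x)=\int_{-\infty}^x(1+\varepsilon\chi)w',\qquad\tilde\kappa(x)=\Big(\frac{\mathcal L\tilde w}{\tilde w}(x+)-r\Big)^++\min\{(x-b)^+,1\}.$$
For small $\varepsilon$, the function $(\mathcal L-r-\tilde\kappa)\tilde w$ vanishes below $b$ and is negative above $b$. Also $\tilde w'>1$ on $[y,b)$, and $\tilde w>g$ if $w\ge g$. By Itô's formula, $(D^b,\infty)$ is then the only optimal policy. Its lifetime tends to $f_w$ as $\varepsilon\downarrow0$ and $b\uparrow b_w$.

## 6. General Liquidation Payoffs and Small Discount Rates

We now allow clocks that induce voluntary liquidation. Let $\gamma=g(y)^+$, and choose any $\xi_0\ge y$ such that
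$$\mathcal Jw_*(\xi_0)\le r\gamma,\qquad v:=\gamma+w_*(\xi_0)\ge g(\bar x). \tag{6.1}$$

**Theorem 6.1.** *For every clock there is $b\ge y$ such that $V_\kappa(x)=v+x-b$ for $x\ge b$, and every optimal policy stays below $b$. If $\psi(1/v)>r-\rho$, then*
$$\mathcal M(x)\le\frac1{\rho+\psi(1/v)-r},\qquad x\in\mathbb R .$$

*Proof.* Write $V=V_\kappa$ and choose $b$ with $V(b)=v$. By Lemma 3.1, $w_*^{-1}(V-\gamma)$ has slope at least one on $\{V>\gamma\}$. Hence $F=\gamma+w_*(\cdot+\xi_0-b)$ satisfies (a) and (b) of Lemma 3.3. Since $g(b\vee\bar x)\le v$, Assumption (A.1) gives $F\ge g$ above $b$. The lemma therefore applies. If $b<y$, then $V'\ge\theta(V-\gamma)>1$ on $(b,y)$, contradicting $V=F$ there. This proves the first assertion.

For the uncontrolled process, put
$$Z(x)=\mathbb E_x\big[e^{-A_{\tau_y^+}}V(X_{\tau_y^+})\big].$$
By Lemma 3.1(iv), $e^{-A_t}V(X_t)$ is a supermartingale. Optional stopping at $\tau_y^+$, and at the first visit to $[y,\infty)$ after time $t$, gives $Z\le V$ and $\mathbb E_x[e^{-A_t}Z(X_t)]\le Z(x)$. As in Lemma 3.1(iii), it follows that $(\mathcal L-\omega)Z\le0$.

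Above $y$ we have $Z=V$. Below $y$ we have $\theta\le Z'/Z\le\Phi(\sup\omega)$. Since $v\ge1/\theta$, it follows that $Z'/Z\ge1/v$ on $(-\infty,b)$.

Take $w(x)=ve^{(x-b)/v}$ and the constant $f=1/(\psi(1/v)-\delta)$. Then $u=f/v$, and (4.1) gives $\mathcal A_wu=\psi(1/v)f=1+\delta f$. So $(w,b,f)$ is a benchmark, and Theorem 4.2 applies. ∎

In the rest of this section $\rho=0$, and $r\downarrow0$ with $X,q,y,g$ fixed. Put
$$m_2=\sigma^2+\int_0^\infty z^2\nu(dz),\qquad P(x)=\mathbb E_x\exp\Big(-\int_0^\infty\kappa_0(X_t)dt\Big).$$

**Theorem 6.2 (The maximal expected lifetime).** *If $m_2<\infty$, then for every $x$,*
$$\lim_{r\downarrow0}r^2\mathcal M(x)=\frac{2\mu^2}{m_2}\,P(x).$$
*The limit is attained along liquidation-free clocks $\kappa^{(r)}$, with optimal barrier policies, for which $V_{\kappa^{(r)}}(x)/V_{\kappa_0}(x)\to1$.*

**Proposition 6.3.** *Suppose that, for some $\alpha>2$, the function $z^\alpha\bar\nu(z)$ is bounded above and away from zero for large $z$. Then optimal policies under $\kappa_0$ satisfy $\mathbb E_xT=O(r^{-2\alpha/(\alpha+1)})$, uniformly in $x$ and in the policy.*

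*Proofs.* See Appendix C. ∎

For such claims, a graded clock multiplies the expected lifetime by an unbounded factor, at a vanishing relative cost to shareholders.

## 7. Numerical Illustrations for Benchmark Models

We use two calibrations of Xu et al. Both have $r=0.05$, $q=0.8$, $y=2$, and $g(x)=14-15e^{-x/2}$ for $x\ge0$, continued linearly below zero. The Brownian model has $c=1.2$ and $\sigma=2$. The Cramér–Lundberg model has $c=2.5$ and unit exponential claims arriving at rate one.

Take $\rho=r$. Then $f_w(b)=w(b)u(b)$ at $b=b_w$, and $\mathcal A_wu=1$ reduces to a linear first-order equation. In the Brownian model,
$$f_w(b)=\frac2{\sigma^2}\int_0^\infty w(b-z)e^{-2cz/\sigma^2}dz .$$
In the Cramér–Lundberg model,
$$f_w(b)=\frac{w(b)}c\int_0^\infty\exp\Big(-z+\frac1c\int_{b-z}^b\Big(1+\frac{\mathcal Nw}{w}\Big)\Big)dz .$$
The table reports rounded values of the discounted failure probability $\mathbb E_be^{-rT}=1-rf_w(b)$.

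| Model | Clock | $V(y)$ | $b-y$ | $\mathbb E_be^{-rT}$ |
|---|---|---|---|---|
| Brownian | $\kappa_0$ | 11.89 | 6.72 | 0.0827 |
| | $\kappa_{C_g}$ | 8.60 | 12.63 | 0.0696 |
| | $\kappa_*$, with $g\equiv0$ | 2.39 | 21.61 | 0.0694 |
| Cramér–Lundberg | $\kappa_0$ | 20.19 | 6.16 | 0.0681 |
| | $\kappa_{C_g}$ | 9.79 | 20.03 | 0.0230 |
| | $\kappa_*$, with $g\equiv0$ | 2.14 | 27.86 | 0.0230 |

In the jump model, the additional termination threat cuts the discounted failure probability to about a third. In both models, deterring liquidation costs the regulator almost nothing. The Brownian profile $w_{C_g}$ touches $g$ only at $x\approx1.71$. A singleton contact set, which Xu et al. observe at a transition between regimes, is here selected by the regulator.

## 8. Conclusion

The exact solutions above use one device: they add termination risk only where shareholders would otherwise pay out, and only enough to make them indifferent. Theorem 6.2 also shows the limits of surplus-dependent threats. With finite variance, no clock yields an expected lifetime of larger order than $r^{-2}$.

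For fixed $r$, we have bounded but not identified the optimum over clocks that induce liquidation. History-dependent rules, and dividend bans that extend above the statutory termination zone, are different instruments and are not covered by our bounds.

## Appendix A. Value function and verification

**Proof of Lemma 3.1.** Since $D_t\le(\sup_{s\le t}X_s-y)^+$, the function $V$ has at most linear growth. Immediate liquidation gives $V\ge g$. An initial payment gives $V(x')-V(x)\ge x'-x$ for $y\le x<x'$. The inequality "$\le$" in (iv) follows by conditioning at $S$.

For $x<x'\le y$, no dividends can be paid before $\tau^+_{x'}$. Hence $V(x)\le\max\{g(x')^+,V(x')\}=V(x')$, and
$$V(x)\le\gamma+e^{-\theta(x'-x)}\big(V(x')-\gamma\big)^+ .$$
For arbitrary $x<x'$, waiting until $\tau^+_{x'}$ gives $V(x)\ge e^{-\Phi(\sup\omega)(x'-x)}V(x')$. These inequalities prove (i) and (ii).

To prove "$\ge$" in (iv), wait after $S$ until the surplus rises to the next point of a grid of mesh $\eta$. Then use a nearly optimal policy for that point. The wait costs at most the factor $e^{-\Phi(\sup\omega)\eta}$, and only countably many policies are involved.

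Finally, (iv) with $D=0$ gives
$$t^{-1}\big(\mathbb E_xV(X_t)-V(x)\big)\le t^{-1}\mathbb E_x[A_tV(X_t)].$$
As $t\downarrow0$, the left side tends to $\mathcal LV$ in distributions. The right side tends to $\omega V$ in $L^1_{\rm loc}$, by continuity of translations. This proves (iii). ∎

**Proof of Lemma 3.2.** We have $\mathcal LF_\varepsilon\le(\omega F-h)_\varepsilon$. For small $\varepsilon$, we also have $F_\varepsilon'\ge1$ wherever dividends are paid up to time $S$. By Itô's formula,
$$e^{-A_t}F_\varepsilon(U_t)+\int_{[0,t]}e^{-A_s}dD_s+\int_0^te^{-A_s}\big[\omega F_\varepsilon-(\omega F-h)_\varepsilon\big](U_s)\,ds$$
is a local supermartingale on $[0,S]$, with initial value at most $F_\varepsilon(x)$. It is bounded below up to $S\wedge\tau_n^+$. The bracket is uniformly bounded on $(-\infty,n]$ and tends to $h$ pointwise. Take expectations at $S\wedge\tau_n^+$, let $\varepsilon\downarrow0$, and apply Fatou's lemma as $n\to\infty$. ∎

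## Appendix B. Indifference clocks

**Proof of Lemma 5.1.** For $w_*$, use (5.1). Now let $w=w_C$ with $C>C_*$. If $\sigma>0$, then $y<a\le b_0$, so $H''(a)\le0$. The equation for $H$ at $a+$ gives
$$\mathcal Jw(a)=c\big(1-CH'(a)\big)-\tfrac12\sigma^2CH''(a)\ge0,$$
where the last term is absent if $\sigma=0$. For $x>a$,
$$(\mathcal Jw)'(x)=\int_{-\infty}^a\big(w'(t)-1\big)\pi(x-t)\,dt-r .$$
If $\pi=0$, the claim follows at once.

Otherwise, note that $w'-1$ is nonpositive below $t_0=y-\theta^{-1}\log(C\theta)$ and nonnegative above it. Since $\pi$ is log-convex, the ratio $\pi(x-t)/\pi(x-t_0)$ is nondecreasing in $x$ for $t<t_0$, and nonincreasing for $t>t_0$. Since $\pi$ is also decreasing, $(\mathcal Jw)'(x)/\pi(x-t_0)$ is nonincreasing. Thus $\mathcal Jw$ is unimodal on $[a,\infty)$. It tends to $-\infty$, so it is nonnegative exactly on an interval $[a,b_w]$. ∎

**Proof of Proposition 5.2.** Write $b=b_w$, $f=f_w$ and $\omega=r+\kappa_w$.

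(i) By construction, $(\mathcal L-\omega)w$ vanishes below $b$ and is nonpositive everywhere. Lemma 3.2 gives $V^\circ_{\kappa_w}\le w$. Itô's formula along $D^b$ gives equality. Indeed, if $\sigma>0$, then $w'(b)=1$. If $\sigma=0$, the time spent at $b$ contributes at rate $\mathcal Jw(b)=0$. Without dividends, the same calculation gives
$$\mathbb E_xe^{-A_{\tau^+_{x'}}}=w(x)/w(x'),\qquad x\le x'\le b. \tag{B.1}$$

(ii) *Step 1: regularity.* From any state, the reflected surplus spends one of the next two time units below $y$ with probability bounded away from zero. So $f$ is bounded. The strong Markov property and $\mathbb E_x\tau^+_{x'}=(x'-x)/\mu$ show that $f$ is Lipschitz.

The process $e^{\delta t-A_t}f(U_t)+\int_0^te^{\delta s-A_s}ds$ is a martingale. Also $\mathbb P_x(\tau_b^+\le t)=o(t)$, locally uniformly in $x<b$. The argument for Lemma 3.1(iii) therefore gives
$$(\mathcal L-\omega+\delta)f=-1\quad\text{on }(-\infty,b).$$
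As $\mathcal Nf$ is bounded and continuous, this equation holds classically away from $y$ and $a$, with bounded derivatives up to $b$. If $\sigma>0$, then $f$ is $C^1$.

Itô's formula now identifies the boundary term of the martingale, which must vanish. We obtain $f'(b-)=0$ if $\sigma>0$, and $\mathcal Nf(b)-\rho f(b)=-1$ if $\sigma=0$.

*Step 2: the equation for $u$.* By (4.1), $u=-w(f/w)'$ satisfies $\mathcal A_wu=1+\delta f$. If $\sigma=0$, this reads
$$cu=1+\delta f+\mathcal Nf-(f/w)\mathcal Nw,$$
so $u$ has a continuous version. In both cases the boundary conditions give $u(b)=f(b)/w(b)$; for $\sigma=0$, use $\mathcal Nw(b)=rw(b)-c$. Consequently,
$$f'(b-)=\big(w'(b-)-1\big)f(b)/w(b)\ge0. \tag{B.2}$$
Since $\delta\ge0$, (B.1) gives $f(x)\ge f(x')w(x)/w(x')$ for $x\le x'\le b$. Hence $u\ge0$.

*Step 3: monotonicity.* It remains to show that $f$ and $u$ are nondecreasing. Fix $s>0$ and $x_0\le b-s$. For $x\le x_0$, let
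$$F(x)=w(x)\Big[\frac{f(x_0+s)}{w(x_0)}+\int_x^{x_0}\frac{u(t+s)}{w(t)}dt\Big].$$
By log-concavity, $w/w(\cdot+s)$ is nondecreasing. Hence $0\le F\le f(\cdot+s)$, and (4.1) and (4.2) give
$$(\mathcal L-\omega)F\le-1-\delta f(\cdot+s)\le-1-\delta F .$$
Thus $(\mathcal L-\omega+\delta)(F-f)\le0$ below $x_0$. Put $\Delta=f(x_0+s)-f(x_0)$. Optional stopping at $\tau_{x_0}^+$ yields
$$f(x+s)-f(x)\ge F(x)-f(x)\ge\Delta\,\mathbb E_x\exp\big(\delta\tau^+_{x_0}-A_{\tau^+_{x_0}}\big). \tag{B.3}$$
The last expectation lies between $w(x)/w(x_0)$ and $1$.

First take $x_0=b-s$. By (B.2), the negative part of $\Delta$ is $o(s)$. So (B.3) gives $f'\ge0$ a.e.

It follows that $\Delta\ge0$ for every $x_0$. Then (B.3) gives $F(x)-f(x)\ge\Delta w(x)/w(x_0)$, that is,
$$\int_x^{x_0}\frac{u(t+s)-u(t)}{w(t)}dt\ge0 .$$
Dividing by $x_0-x$ and letting $x\uparrow x_0$ gives $u(x_0+s)\ge u(x_0)$. Hence $u\le u(b)=f(b)/w(b)$. ∎

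## Appendix C. Small discount rates

Translate so that $y=0$, and write $W=W^{(0)}$. We use the following standard facts (Kyprianou, 2014, Chapters 6 and 8). Let $n(z)$ be the rate of excursions below the supremum that are deeper than $z$, per unit increase of the supremum. The drawdown $Y_t=\sup_{s\le t}X_s-X_t$ is stochastically dominated by a variable $Y_\infty$ with
$$\mathbb P(Y_\infty\le z)=\mu W(z)=\exp\Big(-\int_z^\infty n\Big),\qquad\mathbb Ee^{-sY_\infty}=\frac{\mu s}{\psi(s)}. \tag{C.1}$$
In particular, $\mathbb EY_\infty=m_2/(2\mu)$. Since $n$ is nonincreasing,
$$\tfrac z2\,n(z)\le-\log\mathbb P(Y_\infty\le z/2). \tag{C.2}$$
When $m_2<\infty$, both $n(z)$ and $\bar\nu(z)$ are therefore $o(z^{-2})$, and $\Psi(z):=\int_z^\infty\bar\nu=o(1/z)$.

**Proof of Theorem 6.2.** *Step 1: upper bounds.* For small $r$, choose $\xi_0$ with $\mathcal Jw_*(\xi_0)=r\gamma$. By (5.1), $\mu\le rv\le\mu+\Psi(\xi_0)$. Thus (6.1) holds, $\xi_0\ge\mu/(2r)$, and
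$$v=\frac\mu r+o(1),\qquad\psi(1/v)-r\sim\frac{m_2r^2}{2\mu^2}. \tag{C.3}$$

Fix $L>x^+$ and let $S=\inf\{t:U_t\ge L\}$. While $U<L$, termination within two time units has conditional probability bounded away from zero. Hence $S\wedge\zeta$ has an exponential tail, uniformly in $r$, $\kappa$ and $D$. The expectations of $S\wedge\zeta$ and $D_{S\wedge\zeta}$ are therefore uniformly bounded.

The function $P$ is nondecreasing and solves $\mathcal LP=\kappa_0P$. So $e^{rt-A_t}P(U_t)$ is a supermartingale, and
$$\mathbb E_x[e^{rS-A_S};S<\infty]\le P(x)/P(L).$$
Use (4.4) with the benchmark of Theorem 6.1, and Lemma 3.1(iv) with $V_\kappa(L)\le v+L$. For a constant $K_L$ independent of $r$, we obtain
$$\mathcal M(x)\le K_L+\frac{P(x)/P(L)}{\psi(1/v)-r},\qquad V_{\kappa_0}(x)\le K_L+(v+L)\frac{P(x)}{P(L)} .$$
Let $r\downarrow0$ and then $L\to\infty$. This gives
$$\limsup r^2\mathcal M(x)\le\frac{2\mu^2}{m_2}P(x),\qquad\limsup rV_{\kappa_0}(x)\le\mu P(x).$$

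*Step 2: construction of a clock.* Let $P_r$ be $P$ with $q+r$ in place of $q$. By Landriault et al. (2011),
$$P_r(x)=\mu\theta\int_0^\infty e^{-\theta z}W(x+z)\,dz .$$
Thus (C.1) gives $P_r'(x)\le n(x)$ for $x>0$.

Fix $\varepsilon\in(0,1/4)$, and put $\ell=\varepsilon\mu/r$ and $K=(1-4\varepsilon)\mu/r$. Let $\chi$ be smooth and nonincreasing, equal to $1$ below $\ell$ and to $0$ above $\ell+1$, with $|\chi'|\le2$. Define
$$Q(x)=\int_{-\infty}^x\chi P_r',\qquad w=w_*+KQ .$$
Below zero, $\mathcal Lw=(r+q)w$. Above zero, $\mathcal LP_r=0$, so
$$\mathcal LQ(x)=\tfrac12\sigma^2\chi'(x)P_r'(x)-\int_0^\infty\big(\chi(x-z)-\chi(x)\big)P_r'(x-z)\bar\nu(z)\,dz .$$
This is nonpositive, and it vanishes on $(0,\ell]$. For $x>\ell$, split the integral at $x-z=\ell/2$ to get
$$|\mathcal LQ(x)|\le e_r:=\big(\sigma^2+\Psi(0)\big)n(\ell/2)+\bar\nu(\ell/2)=o(r^2).$$
Hence
$$\mu-Ke_r\le\mathcal Lw(x)\le\mu+\Psi(x),\qquad x>0. \tag{C.4}$$

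Define $b$ by $rw(b)=\mu-Ke_r$. Since $Q(\infty)\to1$, we have $b\sim4\ell$. Let $\kappa$ be the right-continuous version of $(\mathcal Lw/w-r)^+$. By (C.4), it is a clock, and $(\mathcal L-\omega)w\le0$ with equality up to $b$.

Moreover, $w'\ge1$ above zero and $w'=1$ above $\ell+1$. By (A.1), $w\ge g$ for small $r$. As in Proposition 5.2(i), $V_\kappa=V_\kappa^\circ=w$, and $(D^b,\infty)$ is optimal. Note that $rw(x)\to(1-4\varepsilon)\mu P(x)$.

*Step 3: its lifetime.* As in (B.1), the firm reaches $b$ alive with probability at least $w(x)/w(b)$, which tends to $(1-4\varepsilon)P(x)$.

Starting from $b$, we have $U=b-Y$. For small $r$, on $\{Y_t\le2\ell\}$, inequality (C.4) gives
$$\kappa(U_t)\le\frac{rY_t+\Psi(\ell)+Ke_r}{w(b)-2\ell}\le\frac{r^2\big(Y_t+o(1)\big)}{(1-3\varepsilon)\mu},$$
with a deterministic $o(1)$. The compensation formula for excursions gives
$$\mathbb P\Big(\sup_{s\le t}Y_s>2\ell\Big)\le n(2\ell)\,\big(\mu t+\mathbb EY_\infty\big).$$
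This tends to zero when $t=z/r^2$ with $z$ fixed. Jensen's inequality now yields
$$\liminf_{r\downarrow0}\mathbb P_b(r^2T>z)\ge\exp\Big(-\frac{m_2z}{2(1-3\varepsilon)\mu^2}\Big).$$
By Fatou's lemma and the strong Markov property,
$$\liminf_{r\downarrow0}r^2\mathbb E_xT\ge(1-4\varepsilon)(1-3\varepsilon)\frac{2\mu^2}{m_2}P(x).$$
Let $\varepsilon$ tend to zero sufficiently slowly with $r$. Together with Step 1 and $V_\kappa\le V_{\kappa_0}$, this proves both assertions. ∎

**Proof of Proposition 6.3.** By (C.1), $Y_\infty$ has the law of a subordinator with Lévy density $\bar\nu$, evaluated at an independent exponential time. Its jumps larger than one form a geometric sum with tail $O(z^{1-\alpha})$, and the remainder has an exponential moment. Thus (C.2) gives $n(z)=O(z^{-\alpha})$.

Under $\kappa_0$, start at $z>0$, reflect at $z$, and count only the dividends paid before the first passage below zero. The exponential formula for excursions and the inequality $\Phi(r)\le r/\mu$ give
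$$V_{\kappa_0}(z)\ge\int_0^\infty e^{-(\Phi(r)+n(z))l}\,dl\ge\frac\mu r-\frac{\mu^2n(z)}{r^2}.$$
Let $b$ be the level of Theorem 6.1, with $v$ as in (C.3). Since $V_{\kappa_0}(b)=v$ and $V_{\kappa_0}'\ge1$ above zero, for small $r$ we have
$$b\le z+1+\mu^2n(z)/r^2 .$$
Taking $z=r^{-2/(\alpha+1)}$ gives $b=O(r^{-2/(\alpha+1)})$.

An optimal policy stays below $b$, so every claim larger than $b+1$ takes the surplus below $-1$. From there, the firm ceases to operate within one time unit with probability at least some $p>0$, independent of $r$ and of the policy. Hence
$$\mathbb E_xT\le\frac1p\Big(1+\frac1{\bar\nu(b+1)}\Big)=O\big(r^{-2\alpha/(\alpha+1)}\big).\qquad∎$$
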